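# On Convergence Rates of Nonparametric Normal Mixtures Without an Exponential Tail for the Scale Prior

Claude

*Autonomous unpublished manuscript*

Consistency theorems for normal location mixtures that allow a general prior on the mixing distribution require the prior on the standard deviation to be exponentially small near 0. In this article we study the cost of using instead a prior whose density behaves like a power near 0, such as the half-Cauchy, when the mixing prior is independent of the scale and otherwise arbitrary. The answer depends on the Sobolev smoothness $s\le 1$ of the square root of the true density. For $s\ge 1/4$, Kullback–Leibler support implies $L_1$ consistency in probability. For $s>1/4$, under a mild tail condition on the true density, a prior mass condition with rate $\varepsilon_n$ yields the posterior rate $\varepsilon_n+n^{-1/2+1/(8s)}$ if $s<1/2$, and $\varepsilon_n+n^{-1/4}\varepsilon_n^{1/2-1/(4s)}$ if $s>1/2$. In particular, the rate $n^{-s/(2s+1)}$ is preserved when $s>1/2$. For polynomial $\varepsilon_n$, whenever these bounds lose a power of $n$, the exponent is sharp at every density of that exact smoothness. Every density whose exact smoothness lies in $(0,1/4)$ is a point of inconsistency for some discrete mixing prior that has it in the Kullback–Leibler support.

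KEY WORDS: Bayesian nonparametrics; Density estimation; Half-Cauchy prior; Heat semigroup; Normal mixture model; Posterior convergence rate; Random discrete distribution.

## 1. INTRODUCTION

The frequentist analysis of a Bayesian density estimate usually rests on two kinds of assumption. The first asks that the prior put enough mass near the true density $f_0$, and by itself it gives weak consistency (Schwartz 1965). The second limits the mass given to very complex densities. Some assumption of the second kind is needed for convergence in $L_1$, as shown by Barron, Schervish, and Wasserman (1999). It may be expressed through sieves (Ghosal, Ghosh, and van der Vaart 2000) or through summability of prior probabilities (Walker 2004; Walker, Lijoi, and Prünster 2007).

In a location mixture of normals, complex densities arise from small values of the standard deviation $\sigma$. Accordingly, an exponential bound on the prior probability of small $\sigma$ appears in the consistency theorem of Ghosal, Ghosh, and Ramamoorthi (1999). Bounds of the same type are used for rates by Kruijer, Rousseau, and van der Vaart (2010), Shen, Tokdar, and Ghosal (2013), and Scricciolo (2014).

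Those articles concern specific mixing priors. The theorem of Lijoi, Prünster, and Walker (2005) applies to any mixing prior independent of $\sigma$, under two conditions: (a) the prior guess has a finite mean, and (b) the prior probability of $\{\sigma<1/k\}$ is exponentially small in $k$. Bariletto and Walker (2026) recently dispensed with (a) and with independence, assuming a logarithmic moment for $f_0$. For an unrestricted mixing prior, their prior condition is still an exponential bound. They removed that bound for species sampling priors centered on a normal law with variance proportional to $\sigma^2$, by showing that the posterior itself avoids small values of $\sigma$.

Condition (b) excludes the uniform, half-normal, half-Cauchy, and gamma priors for $\sigma$, several of which are standard choices for scale parameters (Gelman 2006). We therefore ask how much can be lost by using such a prior if the mixing prior is left arbitrary, as it was by Lijoi et al. (2005). The answer has two thresholds in the smoothness $s\le1$ of $\sqrt{f_0}$. At $s=1/4$, Kullback–Leibler support becomes sufficient for consistency in probability. Above $s=1/2$, for densities with moderate tails, a prior mass condition becomes sufficient for the usual minimax rate $n^{-s/(2s+1)}$. Whenever a polynomial prior mass rate is not preserved, we identify the exact exponent of the worst rate, density by density. Prior mass alone is known to suffice for tempered posteriors (Zhang 2006), but our results concern the ordinary posterior.

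The proofs do not use metric entropy. Because $\sigma$ is independent of the mixing distribution, the marginal density of the sample is almost superharmonic, a property familiar from shrinkage estimation (Stein 1981). This limits, at each spatial scale, the information that a posterior draw can carry about the fine positions of the observations. We convert these limits into an $L_1$ bound by counting close pairs of observations. The multiscale argument is in the spirit of the chained information bounds of Asadi, Abbe, and Verdú (2018). Pair counts, and the random sign perturbations in our lower bound, come from goodness-of-fit testing (Ingster 1987; Paninski 2008). Hiding oscillating densities in a prior so that their average resembles $f_0$ is the device of Barron et al. (1999).

Section 2 describes the model, states the results, and gives some illustrations. Section 3 contains the proofs.

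## 2. THE CONVERGENCE RESULTS

### 2.1 The Model

Let $\phi_\sigma$ be the $\mathrm N(0,\sigma^2)$ density. We consider the prior $\Pi$ defined by

$$
f=\phi_\sigma*P,\qquad P\sim\Lambda,\qquad \sigma\sim\mu, \tag{1}
$$

where $P$ and $\sigma$ are independent and $\Lambda$ is any law on the probability measures on $\mathbb R$. The prior guess is $P_0=\int P\,\Lambda(dP)$. The observations $X_1,\dots,X_n$ are iid from a distribution $F_0$ with density $f_0$, and $\Pi_n$ is the posterior. We write $\|\cdot\|$ for the $L_1$ norm and $K(f,g)=\int f\log(f/g)$.

In place of an exponential tail, we assume the following.

**(b′)** On some interval $(0,\sigma_0]$, $\mu$ has a positive density $q$, and for some $a>0$ and $c\ge1$,

$$
q(\sigma)\le c\,(\sigma/\sigma')^{a-1}q(\sigma'),\qquad 0<\sigma\le\sigma'\le\sigma_0 .
$$

Nothing is assumed beyond $\sigma_0$. We say that $\mu$ has a *polynomial tail* if $q(\sigma)/\sigma^{a-1}$ is bounded away from $0$ and $\infty$ near $0$ for some $a>0$. This implies (b′).

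The density $f_0$ is in the Kullback–Leibler support if $\Pi\{K(f_0,f)<\eta\}>0$ for every $\eta>0$. The quantitative version of this property is the prior mass condition

$$
\Pi\{f:K(f_0,f)\le\varepsilon_n^2\}\ge e^{-n\varepsilon_n^2}\quad\text{for all large }n, \tag{2}
$$

where $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$.

Finally, $H^s$ is the Sobolev space of functions $u$ with $\int(1+\xi^2)^s|\hat u(\xi)|^2d\xi<\infty$, where $\hat u$ is the unitary Fourier transform. The *smoothness index* of $f_0$ is $s(f_0)=\sup\{s:\sqrt{f_0}\in H^s\}$.

### 2.2 Consistency and Rates for an Arbitrary Mixing Prior

**Theorem 1.** Suppose that (b′) holds, that $f_0$ is in the Kullback–Leibler support of $\Pi$, and that $\sqrt{f_0}\in H^{1/4}$. Then $\Pi_n\{\|f-f_0\|>\varepsilon\}\to0$ in probability for every $\varepsilon>0$.

The main result quantifies this convergence.

**Theorem 2.** Suppose that (b′) and (2) hold, that $\sqrt{f_0}\in H^s$ for some $s\in(1/4,1]$, and that

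$$
\sum_{k\in\mathbb Z}F_0([k,k+1))^{1/2}<\infty. \tag{3}
$$

Put

$$
\bar\varepsilon_n=\varepsilon_n+
\begin{cases}
n^{-1/2+1/(8s)}, & 1/4<s<1/2,\\
n^{-1/4}\log n, & s=1/2,\\
n^{-1/4}\,\varepsilon_n^{\,1/2-1/(4s)}, & 1/2<s\le1 .
\end{cases}
$$

Then $\Pi_n\{\|f-f_0\|>M_n\bar\varepsilon_n\}\to0$ in probability for every $M_n\to\infty$.

By the Cauchy–Schwarz inequality, (3) holds if $F_0$ has an absolute moment of some order greater than 1. When $\varepsilon_n=n^{-b}$ with $0<b<1/2$, the rate in Theorem 2 is $n^{-\rho(s,b)}$, apart from the logarithm at $s=1/2$, where

$$
\rho(s,b)=\min\left\{b,\ \ \frac12-\frac1{8s},\ \ \frac14+b\left(\frac12-\frac1{4s}\right)\right\}. \tag{4}
$$

The next result shows that every loss in (4) occurs for some mixing prior.

**Theorem 3.** Let $\mu$ have a polynomial tail, and let $f_0$ be any density with index $s=s(f_0)\in(0,1]$. Let $b\in(0,1/2)$ satisfy $\rho(s,b)<b$, and let $\rho'\ge0$ satisfy $\rho'>\rho(s,b)$. Then there is a prior $\Lambda$ on discrete distributions such that (2) holds with $\varepsilon_n=n^{-b}$ and, along a subsequence,

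$$
\Pi_n\{\|f-f_0\|\le n^{-\rho'}/4\}\to0\quad\text{in probability.}
$$

If $F_0$ has a finite mean, then so does $P_0$.

When $0<s<1/4$ we have $\rho(s,b)<0$, so we may take $\rho'=0$. The posterior is then inconsistent, although (2) holds at a rate as close to $n^{-1/2}$ as desired. When $s(f_0)\in(1/4,1]$ and (3) holds, Theorem 2 applies with every smaller $s>1/4$, and the two exponents match.

The convergence in Theorems 1 and 2 is in probability, whereas that of Lijoi et al. (2005) is almost sure. We do not settle almost sure convergence under (b′). Theorem 2 covers densities of index greater than 1 by taking $s=1$, but we do not claim that it is sharp for them.

### 2.3 Illustrations

Uniform priors on $(0,M]$ and half-normal, half-Cauchy, gamma, and Weibull priors, placed on either $\sigma$ or $\sigma^2$, have polynomial tails. The lognormal prior also violates condition (b), but it satisfies (b′) because its density increases near 0.

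The mixing prior may be a species sampling model, a homogeneous or nonhomogeneous normalized random measure, or a neutral to the right process. It may have dependent atoms, and it may carry any hyperprior not involving $\sigma$. In each case the only property of $\Lambda$ left to check is the support condition, for which see Wu and Ghosal (2008), or its quantitative form (2).

As for the true density, finite Fisher information means that $\sqrt{f_0}\in H^1$. Under (3), the rate is then $\varepsilon_n+(\varepsilon_n/n)^{1/4}$, which is of order $\varepsilon_n$ as soon as $\varepsilon_n\ge n^{-1/3}$. More generally, for $1/2<s\le1$ nothing is lost when $\varepsilon_n\ge n^{-s/(2s+1)}$. This fails for $s<1/2$, where $1/2-1/(8s)<s/(2s+1)$.

If $f_0$ has bounded variation, then $u=\sqrt{f_0}$ satisfies $\|u(\cdot+z)-u\|_2^2\le\|f_0(\cdot+z)-f_0\|=O(|z|)$. Hence $u\in H^s$ for all $s<1/2$, and the smoothness condition of Theorem 1 holds for every bounded unimodal density. The uniform density has index $1/2$, so under a polynomial tail its worst exponent is $1/4$ for every $b\in(1/4,1/2)$.

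The gamma density with shape $\lambda$ and unit scale has $|\hat u(\xi)|^2\propto(1/4+\xi^2)^{-(\lambda+1)/2}$, and therefore index $\lambda/2$. With a half-Cauchy prior on $\sigma$, Kullback–Leibler support implies consistency at this density for every $\Lambda$ if $\lambda>1/2$. The implication fails for some discrete $\Lambda$ if $\lambda<1/2$.

## 3. THE PROOFS

Write $p^n$ for the $n$-fold product of a density $p$, $E_p$ for expectation under $p^n$, and $E_0=E_{f_0}$. Let $T_t$ denote convolution with the $\mathrm N(0,tI)$ law, in any dimension. Put

$$
m_\sigma=\int(\phi_\sigma*P)^n\,\Lambda(dP),\qquad m=\int m_\sigma\,\mu(d\sigma),\qquad K_n=K(f_0^n,m).
$$

The independence in (1) is used through the identity

$$
T_t\,m_\sigma=m_{\sqrt{\sigma^2+t}} . \tag{5}
$$

By Jensen's inequality, Kullback–Leibler support gives $K_n=o(n)$, and (2) gives $K_n\le2n\varepsilon_n^2$. We repeatedly use the fact that $E\log_+W\le1$ if $W\ge0$ and $EW\le1$. The constant $C$ may change from line to line.

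### 3.1 Preliminary Results

For $X\sim p$ and an independent standard normal $Z$, define

$$
\omega_p(\tau)=E\log\frac{p(X)}{(\phi_\tau*p)(X+\tau Z)},\qquad \omega=\omega_{f_0}.
$$

This is the mutual information between $Z$ and $X+\tau Z$.

**Lemma 1.**

(i) Each $\omega_p$ is nondecreasing. If $p=\phi_h*f_0$, then $\omega_p\le\omega$, and $\omega_p(\tau)\le2\omega(h)\tau^2/h^2$ for $\tau\le h$.

(ii) For every density $p$, $K(p,\phi_\sigma*p)\le\omega_p(\sigma)$.

(iii) If $\sqrt{f_0}\in H^s$ with $0<s\le1$, then $\omega(\tau)\le C\tau^{2s}$. If $s<1$, then also $\omega(\tau)=o(\tau^{2s})$ as $\tau\to0$.

*Proof.* Adding the noise in two steps gives $\omega_p(\sqrt{t+\tau^2})=\omega_p(\sqrt t)+\omega_{T_tp}(\tau)$. The last term is nonnegative, and it is nonincreasing in $t$ by the data processing inequality. For $p=\phi_h*f_0$ it follows that $\lfloor h^2/\tau^2\rfloor\,\omega_p(\tau)\le\omega(h)$. This proves (i).

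By Jensen's inequality, $E\{\log T_{\tau^2}p(X+\tau Z)\mid X\}\le\log T_{2\tau^2}p(X)$. Hence $K(p,T_{2\tau^2}p)\le\omega_p(\tau)$, and (ii) follows from (i).

For (iii), let $u=\sqrt{f_0}$ and choose $\alpha>2$ with $\beta=1/2-1/\alpha<s$. We show that

$$
\omega(\tau)\le C\int\min\{|\tau\xi|^2,|\tau\xi|^{2\beta}\}\,|\hat u(\xi)|^2d\xi, \tag{6}
$$

with $C$ depending only on $\alpha$. Both assertions then follow, the second by dominated convergence. By scaling we may take $\tau=1$.

Let $\|\cdot\|_{\alpha,y}$ be the $L_\alpha$ norm under $\mathrm N(y,1)$, and let $\bar u_y$ be the mean of $u$ under that law. Jensen's inequality and $\log x\le x-1$ give

$$
\int u^2\log\frac{u^2}{\|u\|_{2,y}^2}\,d\mathrm N(y,1)\le\frac{\alpha}{\alpha-2}\bigl(\|u\|_{\alpha,y}^2-\|u\|_{2,y}^2\bigr).
$$

The left side integrates over $y$ to $\omega(1)$. Moreover, $\|u\|_{\alpha,y}^2\le\bar u_y^2+(\alpha-1)\|u-\bar u_y\|_{\alpha,y}^2$ (Rio 2009), and $\bar u_y^2\le\|u\|_{2,y}^2$. Thus $\omega(1)\le C\int\|u-\bar u_y\|_{\alpha,y}^2\,dy$.

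Write $u=v+w$, where $\hat v=\hat u1_{[-1,1]}$. The Gaussian Poincaré inequality $\|v-\bar v_y\|_{\alpha,y}\le C\|v'\|_{\alpha,y}$ (Pisier 1986) gives

$$
\|u-\bar u_y\|_{\alpha,y}\le C\|v'\|_{\alpha,y}+2\|w\|_{\alpha,y}.
$$

Put $\psi=\phi_1^{1/\alpha}$. For any $z\in H^\beta$, the embedding $H^\beta\subset L_\alpha$ applied to $z\psi(\cdot-y)$, followed by Plancherel's identity in $y$, gives

$$
\int\|z\|_{\alpha,y}^2\,dy\le C\iint(1+\zeta^2)^\beta|\hat z(\xi)|^2|\hat\psi(\zeta-\xi)|^2\,d\xi\,d\zeta\le C\int(1+\xi^2)^\beta|\hat z(\xi)|^2d\xi .
$$

Taking $z=v'$ and $z=w$ proves (6). ∎

The next lemma bounds the posterior mass of small bandwidths uniformly in $\Lambda$.

**Lemma 2.** Under (b′), for $0<h<\tau\le\sigma_0/2$,

$$
E_0\,\Pi_n(\sigma\le h)\le C\,\frac{1+n\omega(\tau)}{\log(\tau/h)},
$$

where $C$ depends only on $\mu$.

*Proof.* Let $g=\int_{(0,h]}m_\sigma\,\mu(d\sigma)$, $X\sim f_0^n$, and $Y\mid X\sim\mathrm N(X,tI)$. Then

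$$
\frac{g(X)}{T_{2t}g(X)}=\frac{g(X)\,T_tf_0^n(Y)}{f_0^n(X)\,T_tg(Y)}\cdot\frac{T_tg(Y)}{T_{2t}g(X)}\cdot\frac{f_0^n(X)}{T_tf_0^n(Y)} .
$$

The first two factors, and the reciprocal of the third, have mean at most 1. The logarithm of the third has mean $n\omega(\sqrt t)$. Hence $E_0\log_+(g/T_{2t}g)\le n\omega(\sqrt t)+3$. By convexity, $\bar g=\tau^{-2}\int_{\tau^2}^{2\tau^2}T_tg\,dt$ satisfies $E_0\log_+(g/\bar g)\le n\omega(\tau)+3$.

Condition (b′) gives $\mu(0,h]\le(c/a)h^a\sigma^{1-a}q(\sigma)$ for $\sigma\in[\tau,2\tau]$. Therefore, by (5),

$$
\bar g\le\frac{4\mu(0,h]}{\tau}\int_\tau^{2\tau}m_\sigma\,d\sigma\le C(h/\tau)^a\,m .
$$

Since $\Pi_n(\sigma\le h)=g/m$, we obtain $E_0\log_+\{(\tau/h)^a\Pi_n(\sigma\le h)\}\le n\omega(\tau)+C$. The result follows by applying Markov's inequality to the event $\Pi_n(\sigma\le h)>(h/\tau)^{a/2}$. ∎

After deleting the small bandwidths, we can modify the prior so that its marginal density grows slowly under $T_t$.

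**Lemma 3.** Assume (b′). Let $0<h\le\sigma_0/2$, $n\omega(h)\le1$, $1\le D\le n$, and $p=\phi_h*f_0$. There is a prior $\tilde\Pi$ on normal mixtures, with marginal density $g=\int f^n\,\tilde\Pi(df)$ and posterior $\tilde\Pi_n$, such that

$$
K(p^n,g)\le CD, \tag{7}
$$

$$
E_p\log_+(T_tg/g)\le C\{\log(1+t/h^2)+nt\},\qquad 0<t\le\sigma_0^2/8, \tag{8}
$$

and, for every measurable set $\mathcal A$ of densities,

$$
E_0\Pi_n(\mathcal A)\le E_0\Pi_n(\sigma\le h)+C\left\{\frac{K_n+1}{D}+\sqrt{n\omega(h)}+E_p\tilde\Pi_n(\mathcal A)\right\}. \tag{9}
$$

The constants depend only on $\mu$.

*Proof.* Put $v_0=\sigma_0^2$, and write the density of $v=\sigma^2$ on $(0,v_0]$ as $\chi_0(v)/v$. By (b′), the nondecreasing function $\chi(v)=\sup_{v'\le v}\chi_0(v')$ lies between $\chi_0$ and $c\chi_0$. Obtain a measure $\tilde\mu$ from the law of $\sigma^2$ by replacing $\chi_0$ with $\chi$ and deleting the mass on $(0,h^2]$. Let $\psi$ equal 1 on $(0,v_0/4]$, equal 0 on $[v_0/2,\infty)$, and be linear in between. Define

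$$
g_1=\int\psi(v)\,m_{\sqrt v}\,\tilde\mu(dv),\qquad g_2=\int\{1-\psi(v)\}\,m_{\sqrt v}\,\tilde\mu(dv),\qquad g_*=\int_0^\infty\frac{T_{vh^2}\,p^n}{(1+v)^2}\,dv .
$$

Then $G=g_1+g_2+e^{-D}g_*$ is the marginal of a measure on normal mixtures with mass at most $c+1$. Let $\tilde\Pi$ be its normalization.

Restricting the last integral to $v\le1$ and using Lemma 1 gives

$$
E_p\log(p^n/G)\le D+\log4+n\omega(h)\le D+3,
$$

which implies (7).

For (8), put $\eta=8t/v_0\le1$. By (5) and a change of variable,

$$
T_tg_1\le(1+t/h^2)(g_1+\eta G),\qquad T_tg_*\le(1+t/h^2)^2g_* .
$$

Let $k_v$ be the $\mathrm N(0,vI)$ density on $\mathbb R^n$. For $v\ge v_0/4$,

$$
k_{v+t}(z)\le k_v(z)\,e^{\eta|z|^2/(4v)}=k_v(z)^{1-\eta}\{2^{n/2}k_{2v}(z)\}^\eta .
$$

Hölder's inequality gives $T_tg_2\le g_2^{1-\eta}(2^{n/2}g_3)^\eta$, where $g_3=\int m_{\sqrt{2v}}\,\tilde\mu(dv)$. Adding the three bounds and using Hölder's inequality again,

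$$
\frac{T_tG}{G}\le(1+t/h^2)^2(1+\eta)\left(\frac{G+2^{n/2}g_3}{G}\right)^{\eta}.
$$

By Jensen's inequality, $E_p\log\{(G+2^{n/2}g_3)/p^n\}\le Cn$. Together with $E_p\log(p^n/G)\le n+3$, this proves (8).

Finally,

$$
\Pi_n(\mathcal A)\le\Pi_n(\sigma\le h)+(G/m)\tilde\Pi_n(\mathcal A),\qquad G/m\le c+e^{-D}g_*/m .
$$

Since $E_0\log_+(g_*/m)\le K_n+2$, the event $G/m>c+1$ has probability at most $(K_n+2)/D$. By Lemma 1(ii) and Pinsker's inequality, the total variation distance between $f_0^n$ and $p^n$ is at most $\sqrt{n\omega(h)}$. This proves (9). ∎

### 3.2 A Multiscale Bound on the Posterior Risk

The central estimate holds for any prior on positive densities.

**Proposition 1.** Let $n\ge2$, let $p$ be a positive density, and let $\tilde\Pi$ be a prior on positive densities with marginal density $g$. Let $j_0\ge0$ be an integer with $K(p^n,g)\le2^{j_0}$. For $j\ge j_0$ and $\tau=2^{-j}$, put

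$$
B_j=\min\bigl\{2^{j_0},\ n\omega_p(\tau)+E_p\log_+(T_{2\tau^2}g/g)\bigr\},
$$

and let

$$
r=n^{-1/2}\Bigl\{2^{j_0/2}+\sum_{j\ge j_0}(2^jB_j)^{1/4}\Bigr\},\qquad w_k=\int_k^{k+1}p .
$$

Then, for an absolute constant $C$,

$$
E_p\int\|f-p\|\,\tilde\Pi_n(df)\le C\sum_{k\in\mathbb Z}\min\{w_k,\ r\sqrt{w_k}\}.
$$

*Proof.* Let $E$ refer to the experiment in which $X\sim p^n$ and then $f\sim\tilde\Pi_n$. Let $E_f$ refer to the experiment in which $f$ is fixed and $X\sim f^n$. In both, mark each observation with probability $\gamma=\phi_1(1)$, independently of everything else. A *cell of level $j$* is a dyadic interval of length $2^{-j}$. Let $\mathscr F_j$ be generated by $f$, the marks, the level-$j$ cells of all the observations, and the values of the unmarked observations.

*Step 1: An information inequality.* Let $S$ and $V$ be bounded functions of $f$, $X$, and the marks, with $V$ measurable with respect to $\mathscr F_j$. We claim that

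$$
\log E_f(e^S\mid\mathscr F_j)\le V\ \text{ for all } f\quad\Longrightarrow\quad ES\le EV+B_j . \tag{10}
$$

By Bayes's formula, $E\{e^{S-V}g(X)/p^n(X)\}=\int E_f\,e^{S-V}\,\tilde\Pi(df)\le1$. Jensen's inequality gives

$$
E(S-V)\le K(p^n,g)\le2^{j_0}. \tag{11}
$$

Note that (11) uses only $E_f\,e^{S-V}\le1$.

Now let $\tau=2^{-j}$ and $t=\tau^2$. The $\mathrm N(x,t)$ law dominates $\gamma$ times the uniform law on the cell containing $x$. Draw $Y_i$ uniformly from the cell of $X_i$ if $X_i$ is marked, and from the normalized remainder of $\mathrm N(X_i,t)$ otherwise. Then $Y\mid X\sim\mathrm N(X,tI)$, and the law of $Y$ given $X$ and the marks is $\mathscr F_j$-measurable. Consequently,

$$
E\left\{e^{S-V}\,\frac{g(X)\,T_tp^n(Y)}{p^n(X)\,T_tg(Y)}\right\}
=\int E_f\left\{e^{S-V}\frac{T_tp^n(Y)}{T_tg(Y)}\right\}\tilde\Pi(df)
\le\int E_f\left\{\frac{T_tp^n(Y)}{T_tg(Y)}\right\}\tilde\Pi(df)=1 .
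$$

Two applications of Jensen's inequality give

$$
E(S-V)\le n\omega_p(\tau)+E\log\frac{T_tg(Y)}{g(X)}\le n\omega_p(\tau)+E_p\log_+\frac{T_{2t}g}{g}.
$$

Together with (11), this proves (10).

*Step 2: Notation for pair counts.* Fix $k$ and write $w=w_k$. Through Step 4, sums over $I$ run over the $2^j$ cells of level $j$ in $[k,k+1)$, and $J$ denotes a half of $I$.

Let $p_I=\int_Ip$. Let $\pi_J$ and $\pi_J^0$ be the conditional probabilities of $J$ given $I$ under $f$ and $p$. The quantity $\delta_I=|\pi_J-\pi_J^0|$ is the same for both halves. Let $N_I$ be the number of observations in $I$, and $M_I$ the number of marked ones. Put

$$
\nu_I=\frac{N_I(N_I-1)}{n(n-1)p_I},\qquad e_j=\frac{\sqrt{2^jB_j}}{n}.
$$

Then $E\nu_I=p_I$ and $E\{M_I(M_I-1)\mid f,X\}=\gamma^2N_I(N_I-1)$. Also $B_j/n\le e_j$, because $B_j\le2^j$.

*Step 3: Cells containing pairs are split almost correctly.* We show that

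$$
E\sum_I\nu_I\delta_I\le C\sqrt{we_j}. \tag{12}
$$

Fix $I$, and drop the subscripts from $M_I$, $\delta_I$, and the probabilities $\pi,\pi^0$ of its left half. Let $\zeta_1,\dots,\zeta_M$ indicate whether the marked observations in $I$ fall in that half. Define

$$
U_I=\sum_{i\ne l}(\zeta_i-\pi^0)(\zeta_l-\pi^0)=M(M-1)\delta^2+2(M-1)(\pi-\pi^0)W+Q,
$$

where $W=\sum_i(\zeta_i-\pi)$ and $Q=\sum_{i\ne l}(\zeta_i-\pi)(\zeta_l-\pi)$.

Under $E_f(\cdot\mid\mathscr F_j)$, different cells are independent and the $\zeta_i$ are iid Bernoulli$(\pi)$. Thus $e^{xW}$ has conditional mean at most $e^{Mx^2/8}$. If $M\ge2$, the variable $Q+M$ is nonnegative, with conditional mean $M$ and second moment at most $3M(M-1)$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the conditional mean of $e^{-xQ}$ is at most $e^{3x^2M(M-1)/2}$ for $x\ge0$. The Cauchy–Schwarz inequality now gives

$$
\log E_f(e^{-xU_I}\mid\mathscr F_j)\le M(M-1)\bigl(-x\delta^2/2+3x^2\bigr)
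$$

whenever $x\ge0$ and $x(M-1)\le1/2$. This also holds for $M\le1$, when $U_I=0$.

Put $\lambda=\sqrt{B_j/2^j}/8\le1/8$. Call $I$ *crowded* if $\lambda(N_I-1)>np_I/2$. Let $x_I=0$ for crowded cells and $x_I=\lambda/(np_I)$ otherwise. The statistic $S=-\sum_Ix_IU_I$ does not involve $f$, and $ES=0$ because $X\sim p^n$. Hence (10) yields

$$
\frac{\gamma^2\lambda(n-1)}2\,E\sum_{I\text{ not crowded}}\nu_I\delta_I^2\le B_j+3\lambda^22^j .
$$

The expectation on the left is therefore at most $Ce_j$.

For the crowded cells, let $N'$ be binomial$(n-2,p_I)$. Then $E(N'-2np_I)_+\le\operatorname{var}(N')/(4np_I)\le1/4$, and so

$$
E\bigl(\nu_I1\{I\text{ crowded}\}\bigr)=p_I\Pr\left(1+N'>\frac{np_I}{2\lambda}\right)\le p_I\Pr\left(1+N'-2np_I>\frac{np_I}{4\lambda}\right)\le\frac{5\lambda}{n}.
$$

Summing over $I$ gives $E\sum_I\nu_I\delta_I^2\le Ce_j$. Since $E\sum_I\nu_I=w$, the Cauchy–Schwarz inequality proves (12).

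*Step 4: Passing between levels.* At fine levels most cells contain no pair, so (12) does not by itself control $f$. Fix $\ell>j_0$. Let $d_I$ be the total variation distance between the conditional laws of $f$ and $p$ given $I$, both restricted to the cells of level $\ell$. Then

$$
d_I\le\delta_I+\sum_{J\subset I}\pi_J^0d_J .
$$

Put $\Phi_j=E\sum_I\nu_Id_I$, so that $\Phi_\ell=0$. We claim that

$$
\Phi_j\le\Phi_{j+1}+C\sqrt{we_j},\qquad j_0\le j<\ell. \tag{13}
$$

Since $\Phi_j\le w$, we may assume that $e_j\le w$. Define

$$
c_J=\frac{d_J}{\max(\pi_J,\pi_J^0)},\qquad R_I=\sum_{J\subset I}c_JM_J(M_J-1),\qquad a_I=\sum_{J\subset I}c_J\pi_J^2 .
$$

We have $c_J\pi_J^0\le d_J$, $c_J\pi_J\le1$, and $c_J\pi_J^2\ge\pi_J^0d_J-2\delta_I$. In particular, $a_I\ge d_I-5\delta_I$.

Under $E_f(\cdot\mid\mathscr F_j)$, $R_I$ is the sum, over ordered pairs of marked observations in $I$, of a nonnegative kernel with mean $a_I$ and second moment at most 2. For $M_I\ge2$, write it as an average of sums of $\lfloor M_I/2\rfloor\ge M_I/3$ independent terms, as done by Hoeffding (1963). Jensen's inequality and $e^{-y}\le1-y+y^2/2$ then give, for $x\ge0$,

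$$
\log E_f(e^{-xR_I}\mid\mathscr F_j)\le-xM_I(M_I-1)a_I+3x^2M_I(M_I-1)^2 .
$$

Apply (10) to $S=-\lambda\sum_IR_I/(np_I)$, now with arbitrary $\lambda>0$. We have $ES\ge-\lambda\gamma^2(n-1)\Phi_{j+1}$ and $E\{M_I(M_I-1)^2\}\le(np_I)^3+(np_I)^2$. Therefore

$$
E\sum_I\nu_Ia_I\le\Phi_{j+1}+\frac{B_j+3\lambda^2(nw+2^j)}{\lambda\gamma^2(n-1)} .
$$

For the best $\lambda$, the last term is at most $C(\sqrt{wB_j/n}+e_j)\le C\sqrt{we_j}$. Together with (12) and $a_I\ge d_I-5\delta_I$, this proves (13).

*Step 5: The coarsest level.* Since $\operatorname{var}(\nu_I)\le C(p_I/n+1/n^2)$ and $(p_I-\nu_I)_+\le p_I$, we have $E(p_I-\nu_I)_+\le C\sqrt{p_I/n}$. Summing (13) gives, for the cells of level $j_0$ in $[k,k+1)$,

$$
E\sum_Ip_Id_I\le\Phi_{j_0}+C\sqrt{w2^{j_0}/n}\le Cr\sqrt w. \tag{14}
$$

The left side is also at most $w$. As $\ell\to\infty$, $d_I$ increases to the total variation distance between the unrestricted conditional laws, and both bounds persist.

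Now let $I$ run over all cells of level $j_0$ on the line, and let $A_f$ be the union of those with $\int_If>p_I$. Then

$$
\tfrac12\|f-p\|\le\int_{A_f}(f-p)+\sum_Ip_Id_I .
$$

Let $F_n$ be the empirical distribution. Apply (11) with $S=\lambda n\{\int_{A_f}f-F_n(A_f)\}$ and $V=n\lambda^2/8$, and optimize over $\lambda$. This gives $E\{\int_{A_f}f-F_n(A_f)\}\le\min(1,r)$. Moreover,

$$
E\Bigl\{F_n(A_f)-\int_{A_f}p\Bigr\}\le\sum_IE(N_I/n-p_I)_+\le\sum_k\min\{w_k,r\sqrt{w_k}\}.
$$

The last sum is at least $\min(1,r)$. Combining these bounds with (14) completes the proof. ∎

### 3.3 Proofs of Theorems 1 and 2

Take $s=1/4$ for Theorem 1. Let $h$ and $D$ be as in Lemma 3, with $nh^2\le1$. Choose $j_0$ with $C_1D\le2^{j_0}<2C_1D$, where $C_1\ge1$ is a constant so large that $K(p^n,g)\le2^{j_0}$ and $2\cdot4^{-j_0}\le\sigma_0^2/8$. For $j\ge j_0$ and $\tau=2^{-j}$, Lemma 1 and (8) give

$$
B_j\le
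\begin{cases}
C\tau^2/h^2, & \tau\le h,\\
C\min\{D,\ (n+h^{-2s})\tau^{2s}\}, & \tau>h .
\end{cases}
$$

Consequently, with the sum taken over dyadic $\tau$,

$$
r\le Cn^{-1/2}\left[D^{1/2}+h^{-1/4}+\sum_{h<\tau\le1}\left(\frac{\min\{D,(n+h^{-2s})\tau^{2s}\}}{\tau}\right)^{1/4}\right]. \tag{15}
$$

Note also that $\|p-f_0\|\le\sqrt{2\omega(h)}\le\sqrt{2/n}$.

*Proof of Theorem 1.* Fix $A>1$, and take $h=A/n^2$ and $D=n/A$. By Lemma 1(iii), $n\omega(A'/n^2)\to0$ for every fixed $A'$. In particular $n\omega(h)\to0$. Lemma 2, with $\tau=A'/n^2$ and $A'$ arbitrarily large, shows that $E_0\Pi_n(\sigma\le h)\to0$. Also $(K_n+1)/D\to0$.

By (15), $r\le CA^{-1/8}$, with $C$ independent of $A$. For any positive integer $L$,

$$
\sum_k\min\{w_k,r\sqrt{w_k}\}\le\int_{|x|>L}p+r\sqrt{2L}.
$$

Proposition 1, Markov's inequality, and (9) now give

$$
\limsup_nE_0\Pi_n\{\|f-f_0\|>\varepsilon\}\le\frac C\varepsilon\bigl\{F_0(|x|>L)+A^{-1/8}\sqrt L\bigr\}.
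$$

Let $A\to\infty$ and then $L\to\infty$. ∎

*Proof of Theorem 2.* Fix a small $\delta>0$, and take $h=\delta n^{-1/(2s)}$ and $D=n\varepsilon_n^2/\delta$. Then $n\omega(h)\le C\delta^{2s}\le1$. Up to a factor depending on $\delta$, the sum in (15) is at most

$$
n^{1/4}\sum_{h<\tau\le1}\bigl\{\min(\varepsilon_n^2,\tau^{2s})/\tau\bigr\}^{1/4}.
$$

For $s<1/2$ this is $O(n^{1/(8s)})$, and for $s=1/2$ it is $O(n^{1/4}\log n)$. For $s>1/2$ the terms decrease geometrically on both sides of $\tau=\varepsilon_n^{1/s}$, so it is $O(n^{1/4}\varepsilon_n^{1/2-1/(4s)})$. In each case the same bound holds for $h^{-1/4}$, because eventually $\varepsilon_n\ge n^{-1/2}$. Hence $r=O(\bar\varepsilon_n)$.

Since $h\le1$, we have $w_k\le C\sum_lF_0([l,l+1))e^{-|k-l|}$. By (3), $\sum_k\sqrt{w_k}$ is therefore bounded. Proposition 1 gives $E_p\tilde\Pi_n\{\|f-f_0\|>M_n\bar\varepsilon_n\}\to0$. Using (9), and Lemma 2 with $\tau=n^{-1/(2s)}$, we conclude that

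$$
\limsup_nE_0\Pi_n\{\|f-f_0\|>M_n\bar\varepsilon_n\}\le C\left\{\frac1{\log(1/\delta)}+\delta+\delta^s\right\},
$$

with $C$ independent of $\delta$. Let $\delta\to0$. ∎

### 3.4 Proof of Theorem 3

We may assume that $\rho'<b$. Since $\rho(s,b)<b$, the exponent $\rho(s,b)$ is the minimum of $1/4+b'\{1/2-1/(4s)\}$ over $b'\in[b,1/2]$. Choose $b'\in(b,1/2)$ at which this function is less than $\rho'$, and put $\theta=b'/s$. Then

$$
s\theta>b,\qquad\max(0,\,2-4\rho'-\theta)<1-2s\theta .
$$

We can therefore choose $0<s_-<s<s_+$, $0<\theta_1<\theta_2<\theta$, and $\kappa,\kappa'$ such that

$$
s_-\theta_2>b,\qquad\max(0,\,2-4\rho'-\theta_1)<\kappa<\kappa'<1-2s_+\theta<1-2b. \tag{16}
$$

Let $u=\sqrt{f_0}$. Since $s_+>s(f_0)$, there are infinitely many $n$ with

$$
\int_{|\xi|>n^\theta}|\hat u(\xi)|^2d\xi\ge n^{-2s_+\theta}. \tag{17}
$$

In Steps 1 and 2, $n$ is a large integer of this kind, and

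$$
N=\lceil n^{\theta_1}\rceil,\qquad\tau=n^{-\theta_2},\qquad\Delta=n^{-\rho'}/2,\qquad\sigma_*=\exp(-3n^\kappa/s_-).
$$

*Step 1: A test against large bandwidths.* For any normal mixture $f=\phi_\sigma*P$, the ratio $\sigma^lf^{(l)}/f$ is, up to sign, a conditional expectation of the $l$th Hermite polynomial of a standard normal variable. All its moments under $f$ are therefore bounded uniformly in $P$ and $\sigma$. The chain rule gives

$$
\|(\sqrt f)^{(l)}\|_2\le C_l\,\sigma^{-l},\qquad l\ge1. \tag{18}
$$

Write $p_\sigma=\phi_\sigma*f_0$. By (17), and (18) with $l$ large, every $\sigma\ge\tau$ satisfies

$$
\|u-\sqrt{p_\sigma}\|_2\ge n^{-s_+\theta}-C_l\,n^{-l(\theta-\theta_2)}\ge n^{-s_+\theta}/2 .
$$

Both errors of the likelihood ratio test between $f_0^n$ and $p_\sigma^n$ are thus at most $\exp(-n^{1-2s_+\theta}/8)$.

Fix a bounded interval of $F_0$-mass at least $3/4$, and $\bar\sigma$ such that its $p_\sigma$-mass is at most $1/4$ for $\sigma\ge\bar\sigma$. Counting the observations in this interval tests against all $\sigma\ge\bar\sigma$ with errors at most $e^{-n/8}$. Cover $[\tau,\bar\sigma]$ by the grid $\tau(1+1/n)^i$, which needs $O(n\log n)$ points. Note that $p_\sigma^n\le e\,p_{\sigma'}^n$ when $\sigma\le\sigma'\le(1+1/n)\sigma$. Intersecting the acceptance regions gives a set $A_n\subset\mathbb R^n$ with

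$$
F_0^n(A_n)\to1,\qquad\sup_{\sigma\ge\tau}\int_{A_n}p_\sigma^n\le\exp(-4n^{\kappa'}). \tag{19}
$$

*Step 2: Oscillating densities.* Divide the line into $2N$ intervals of equal $F_0$-mass. Let $\psi_i$ equal $1$ on interval $2i-1$, equal $-1$ on interval $2i$, and vanish elsewhere. For $\zeta\in\{-1,1\}^N$, put

$$
f_\zeta=f_0\Bigl(1+\Delta\sum_i\zeta_i\psi_i\Bigr),\qquad\mathcal L=2^{-N}\sum_\zeta f_\zeta^n/f_0^n .
$$

Then $\|f_\zeta-f_0\|=\Delta$, and $n^2\Delta^4/N=o(n^\kappa)$ by (16). Moreover,

$$
E_0\mathcal L^2=4^{-N}\sum_{\zeta,\zeta'}\left(1+\frac{\Delta^2\,\zeta\cdot\zeta'}{N}\right)^n\le\exp\left(\frac{n^2\Delta^4}{2N}\right)\le e^{n^\kappa}. \tag{20}
$$

We also need a lower bound for $\mathcal L$. Let $\vartheta=\operatorname{artanh}\Delta\le2\Delta$, $S_i=\sum_l\psi_i(X_l)$, and $N_i=\sum_l\psi_i(X_l)^2$. Then

$$
\mathcal L=\prod_i\frac{\cosh(\vartheta S_i)}{(\cosh\vartheta)^{N_i}} .
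$$

Factors with $N_i\le1$ equal 1. Given $N_i$, the variable $S_i$ is a sum of $N_i$ independent random signs. The bounds $x^2/2-x^4/12\le\log\cosh x\le x^2/2$ give

$$
E_0\log(1/\mathcal L)\le\tfrac12\vartheta^4\sum_iE_0\{N_i(N_i-1)\}=o(n^\kappa).
$$

Since $E_0\log_+\mathcal L\le1$, it follows that

$$
F_0^n(\mathcal L\ge e^{-n^\kappa})\to1. \tag{21}
$$

Because $u\in H^{s_-}$, we have $\|f_0(\cdot+z)-f_0\|\le C|z|^{s_-}$. The same bound holds for the $F_0$-mass of any interval of length $|z|$. If $\Gamma_z$ is the set of points within $|z|$ of a division point, then

$$
\|f_\zeta(\cdot+z)-f_\zeta\|\le C|z|^{s_-}+2\Delta F_0(\Gamma_z).
$$

Now $F_0(\Gamma_z)\le CN|z|^{s_-}$, and $\Gamma_z$ has Lebesgue measure at most $4N|z|$. Also $N\tau\to0$ and $\tau^{s_-}=o(\Delta)$. Averaging over $z\sim\mathrm N(0,\sigma^2)$ and using the absolute continuity of $F_0$, we obtain, uniformly in $\zeta$,

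$$
\|\phi_\sigma*f_\zeta-f_\zeta\|\le CN\sigma^{s_-},\qquad\sup_{\sigma\le2\tau}\|\phi_\sigma*f_\zeta-f_\zeta\|=o(\Delta). \tag{22}
$$

*Step 3: The prior.* Set $n_0=0$. We choose inductively an increasing sequence $(n_k)$ of integers satisfying (17), with $n_k^\kappa\ge n_{k-1}$. With $n=n_k$, block $k$ consists of the following distributions:

- the $2^N$ distributions with densities $f_\zeta$, sharing equally the total weight $\exp(-n^\kappa)$;
- for $n_{k-1}<l\le n$, the distribution $Q_l$ with density $p_{l^{-\theta_2}}$, with weight $\exp(-l^{\kappa'})$.

Make every distribution in the block discrete by rounding to the lattice of mesh $d=\sigma_*e^{-n}/n$. For bandwidths at least $\sigma_*$, rounding changes the joint density of $n$ observations by at most $nd/\sigma_*=e^{-n}$ in $L_1$. Normalize all the weights to obtain $\Lambda$. If $F_0$ has a finite mean, the first absolute moments of these distributions are uniformly bounded, so $P_0$ has a finite mean.

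Call $\int_{\mathcal A}(f^n/f_0^n)\,d\Pi$, computed with the unnormalized weights, the *contribution* of a parameter set $\mathcal A$. Blocks $1,\dots,k-1$ contain finitely many discrete distributions $P$. For each of them, $\{\phi_\sigma*P:\sigma>0\}$ lies outside a weak neighborhood of $F_0$. Indeed, this family tends to $P$ as $\sigma\to0$, its mass escapes as $\sigma\to\infty$, and it does not contain $f_0$, by (18). The testing argument of Schwartz (1965) shows that the contribution of such a set is almost surely eventually exponentially small in the sample size. We require $n_k$ to be so large that, at sample size $n_k$, these blocks contribute at most $\exp(-n_k^{\kappa'})$ with probability at least $1-1/k$.

*Step 4: The prior mass condition.* Let $n$ now be any large integer, and consider the rounded $Q_n$, whose mesh satisfies $d\le e^{-n}$. If $|y|\le d\le\sigma$ and $\sigma'=\sigma/\sqrt{1+d/\sigma}$, then $\phi_\sigma(z+y)\ge e^{-2d/\sigma}\phi_{\sigma'}(z)$ for all $z$. By Lemma 1, the mixtures $f$ of the rounded $Q_n$ with $\sigma\in[n^{-\theta_2},2n^{-\theta_2}]$ satisfy

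$$
K(f_0,f)\le\omega(3n^{-\theta_2})+2d/\sigma=O(n^{-2s_-\theta_2})=o(n^{-2b}).
$$

Their prior mass is at least $n^{-C}\exp(-n^{\kappa'})\ge\exp(-n^{1-2b})$. Thus (2) holds.

*Step 5: The posterior at $n=n_k$.* Average the joint densities of the sample over the rounded $f_\zeta$ of block $k$ and over $\mu$ conditioned on $[\sigma_*,2\sigma_*]$. By (22), the result is within $e^{-2n^\kappa}$ of $\mathcal Lf_0^n$ in $L_1$. By (21) and Markov's inequality, its ratio to $f_0^n$ exceeds $e^{-n^\kappa}/2$ with probability tending to 1. Because $\mu$ has a polynomial tail, these parameters contribute at least $\exp(-Cn^\kappa)$ with probability tending to 1.

Earlier blocks are negligible in comparison, by Step 3. Later blocks have total weight at most $\exp(-n^{\kappa'}/2)$, and are negligible by Markov's inequality.

For block $k$ itself, put $\Psi=T_{\sigma_*^2}1_{A_n}$. Then $0\le\Psi\le1$, and $E_0\Psi\to1$ because $n\|p_{\sigma_*}-f_0\|\to0$. The mean of $\Psi$ under a mixture with bandwidth $\sigma$ is the probability of $A_n$ under bandwidth $\sqrt{\sigma^2+\sigma_*^2}$.

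For a rounded $Q_l$ of block $k$ and any $\sigma$, this mean is at most $\exp(-4n^{\kappa'})+e^{-n}$, by (19) and $l^{-\theta_2}\ge\tau$. For the rounded $f_\zeta$ and $\sigma\ge\tau$, its average over $\zeta$ is at most

$$
(E_0\mathcal L^2)^{1/2}\exp(-2n^{\kappa'})+e^{-n}\le\exp(-n^{\kappa'}),
$$

by (19), (20), and the Cauchy–Schwarz inequality. The combined contribution $\mathcal C$ of these two groups therefore satisfies $E_0(\Psi\mathcal C)\le C\exp(-n^{\kappa'})$. Since $\Psi\to1$ in probability, it too is negligible.

Hence the posterior concentrates, in probability, on the mixtures $f$ of the rounded $f_\zeta$ of block $k$ with $\sigma<\tau$. For all such $f$, (22) gives

$$
\|f-f_0\|\ge\|\phi_{\sigma_*}*(f-f_0)\|\ge\|f_\zeta-f_0\|-o(\Delta)=\{1-o(1)\}\Delta>n^{-\rho'}/4 .
$$

This proves Theorem 3. ∎

## REFERENCES

Asadi, A. R., Abbe, E., and Verdú, S. (2018), "Chaining Mutual Information and Tightening Generalization Bounds," in *Advances in Neural Information Processing Systems*, 31.

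Bariletto, N., and Walker, S. G. (2026), "Posterior Consistency of Infinite Gaussian Mixtures With Kullback–Leibler Support," arXiv:2612.37389.

Barron, A., Schervish, M. J., and Wasserman, L. (1999), "The Consistency of Posterior Distributions in Nonparametric Problems," *The Annals of Statistics*, 27, 536–561.

Gelman, A. (2006), "Prior Distributions for Variance Parameters in Hierarchical Models," *Bayesian Analysis*, 1, 515–534.

Ghosal, S., Ghosh, J. K., and Ramamoorthi, R. V. (1999), "Posterior Consistency of Dirichlet Mixtures in Density Estimation," *The Annals of Statistics*, 27, 143–158.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000), "Convergence Rates of Posterior Distributions," *The Annals of Statistics*, 28, 500–531.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

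Ingster, Yu. I. (1987), "Minimax Testing of Nonparametric Hypotheses on a Distribution Density in the $L_p$ Metrics," *Theory of Probability and Its Applications*, 31, 333–337.

Kruijer, W., Rousseau, J., and van der Vaart, A. W. (2010), "Adaptive Bayesian Density Estimation With Location-Scale Mixtures," *Electronic Journal of Statistics*, 4, 1225–1257.

Lijoi, A., Prünster, I., and Walker, S. G. (2005), "On Consistency of Nonparametric Normal Mixtures for Bayesian Density Estimation," *Journal of the American Statistical Association*, 100, 1292–1296.

Paninski, L. (2008), "A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data," *IEEE Transactions on Information Theory*, 54, 4750–4755.

Pisier, G. (1986), "Probabilistic Methods in the Geometry of Banach Spaces," in *Probability and Analysis*, Lecture Notes in Mathematics 1206, Berlin: Springer-Verlag, pp. 167–241.

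Rio, E. (2009), "Moment Inequalities for Sums of Dependent Random Variables Under Projective Conditions," *Journal of Theoretical Probability*, 22, 146–163.

Schwartz, L. (1965), "On Bayes Procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 10–26.

Scricciolo, C. (2014), "Adaptive Bayesian Density Estimation in $L^p$-Metrics With Pitman–Yor or Normalized Inverse-Gaussian Process Kernel Mixtures," *Bayesian Analysis*, 9, 475–520.

Shen, W., Tokdar, S. T., and Ghosal, S. (2013), "Adaptive Bayesian Multivariate Density Estimation With Dirichlet Mixtures," *Biometrika*, 100, 623–640.

Stein, C. M. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135–1151.

Walker, S. G. (2004), "New Approaches to Bayesian Consistency," *The Annals of Statistics*, 32, 2028–2043.

Walker, S. G., Lijoi, A., and Prünster, I. (2007), "On Rates of Convergence for Posterior Distributions in Infinite-Dimensional Models," *The Annals of Statistics*, 35, 738–746.

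Wu, Y., and Ghosal, S. (2008), "Kullback Leibler Property of Kernel Mixture Priors in Bayesian Density Estimation," *Electronic Journal of Statistics*, 2, 298–331.

Zhang, T. (2006), "From ε-Entropy to KL-Entropy: Analysis of Minimum Information Complexity Density Estimation," *The Annals of Statistics*, 34, 2180–2210.
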